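# A CONVERSE TO UNIFORM NEURAL NET APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barron showed that a function with small variation with respect to half-spaces, or with small spectral norm, is uniformly close to a small network with one hidden layer. The converse is proved here, up to a quasi-polynomial loss, for Lipschitz functions on the cube, the ball, or any other symmetric convex body $B$. The weights of the network are unrestricted, and each node may have its own locally bounded, measurable activation function. If a function with Lipschitz constant one in the norm of $B$ is within $\epsilon$ of a $T$ node network throughout $B$, then it is within $2\epsilon$ of a function with spectral norm at most $\exp(c\,\epsilon^{-2}\log^{12}(T/\epsilon))$, whatever the dimension. When the conclusion is required only on a fixed smaller multiple of $B$, the bound is also quasi-polynomial in the accuracy and the Lipschitz constant. The proof rests on a theorem about bounded polynomials whose derivatives span a space of low dimension. For that theorem, a polynomial bound is shown to be false.

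## INTRODUCTION

Barron [1] proved that a function with variation $V$ with respect to half-spaces is approximated by a $T$ term sigmoidal network with maximum error of order $V/T^{1/2}$, the constant being polynomial in the dimension $d$. He also bounded the variation by twice the spectral norm of [2]. These are the standard sufficient conditions for a network with one hidden layer to escape the curse of dimensionality. The worst case rates for such classes have since been studied closely; see for instance [3-4].

Such results do not say whether the conditions are necessary. There could be many functions that are approximated well by small networks and yet are far from every function of moderate variation. The obstacle to a converse is cancellation. With a smooth activation function, nearly equal nodes with enormous coefficients of opposite sign produce polynomials of high degree, and these can cancel again among different directions. The weights of a good network may therefore give no indication of the size of any norm of the function.

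Earlier work largely avoids this obstacle by an assumption or by a change of architecture. The inverse theorem of E, Ma and Wu [5] assumes that the approximating networks have bounded weights. Parkinson et al. [6] compare width and norm in the direction from small norm to small width. The lower bounds on compact domains of Daniely [7] and of Safran, Eldan and Shamir [8] assume weights of at most exponential size. The closest result known to me is that of Vardi and Shamir [9]. They remove large weights from ReLU networks in mean square, at the cost of increasing the depth from $k$ to $3k+3$.

This paper shows that in the uniform norm, for Lipschitz functions on symmetric convex bodies, cancellation gains at most a quasi-polynomial amount at any fixed accuracy. No layer is added, and the weights are unrestricted. It follows that the least number of nodes, the least variation and the least spectral norm of an approximation determine one another up to quasi-polynomial changes and powers of $d$. Any one sigmoid, with controlled outer weights, is then nearly as efficient as the best choice of activation functions. A lower bound for networks of small variation likewise gives a lower bound for all networks with one hidden layer.

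Several devices in the proof are borrowed. The dimension of the space of derivatives is the complexity measure of Nisan and Wigderson [10], and halving a rank by means of a vanishing block follows their argument in [11]. Merging nearly parallel nodes is used for ReLU networks in [12]. The dyadic treatment of an approximately linear function is familiar from the stability theory of convexity [13], and the maximal volume principle is from [14].

## STATEMENT OF THE BOUNDS

Let $B=-B$ be a compact convex set in $R^d$ with nonempty interior. It is the unit ball of a norm $\|x\|_B$, with dual norm $|\omega|_B=\sup_{x\in B}|\omega\cdot x|$. Lipschitz constants refer to $\|x\|_B$. For a function $F$ and a set $S$, we write $\|F\|_S=\sup_S|F|$. The letter $c$ denotes positive absolute constants, not always the same.

By a *$T$ term network* we mean any function

$$g(x)=\sum_{j=1}^T g_j(w_j\cdot x), \tag{1}$$

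where $T\ge1$, $w_j\in R^d$, and the $g_j$ are real Borel functions that are bounded on bounded intervals. Outer weights and thresholds are absorbed in the $g_j$.

For $f(x)=\int e^{i\omega\cdot x}\mu(d\omega)$, with $\mu$ a finite complex measure, the spectral norm is

$$C_{f,B}=\int|\omega|_B\,|\mu|(d\omega).$$

The variation $V_{f,B}$ is the infimum of the numbers $V$ such that $f$ is a uniform limit on $B$ of linear combinations of indicators of half-spaces whose absolute coefficients sum to at most $V$.

The results of [1] to be reversed are the following.

- A function of variation $V$ is within $c\,dV/T^{1/2}$ on $B$ of a combination of $T$ indicators of half-spaces.
- $V_{f-f(0),B}\le 2C_{f,B}$.
- For any bounded sigmoid with limits $0$ and $1$, the function $f-f(0)$ is within $c\,d\,C_{f,B}/T^{1/2}$ on $B$ of a $T$ term network with that activation function. The absolute outer weights sum to at most $2C_{f,B}$.

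[In [1] the measure $\mu$ has a density. The proof applies equally to measures, as in [2].] These results are used below only in drawing the consequences of Theorem 1.

**Theorem 1 (Converse bound).** Let $f$ be a real function on $B$ with $|f|\le1$ and Lipschitz constant at most $L$, where $L\ge 1$. Suppose that $\|f-g\|_B\le\epsilon\le1$ for some $T$ term network $g$. Let $0<\gamma,\delta\le 1/2$.

(a) There is a real function $f^*$ with

$$\|f-f^*\|_{(1-\delta)B}\le\epsilon+\gamma,\qquad C_{f^*,B}\le\exp\Big(\frac{c}{\delta^{2}}\log^{12}\frac{TL}{\gamma\delta}\Big). \tag{2}$$

(b) There is a real function $f^*$ with

$$\|f-f^*\|_{B}\le\epsilon+\gamma,\qquad C_{f^*,B}\le\exp\Big(\frac{cL^2}{\gamma^{2}}\log^{12}\frac{TL}{\gamma}\Big). \tag{3}$$

In both cases $f^*$ depends on $x$ only through $w_1\cdot x,\dots,w_T\cdot x$. The constant $c$ does not depend on $d$, on $B$, or on the activation functions.

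Some regularity of $f$ is needed, since a single node can oscillate arbitrarily fast. Some condition on the domain is needed too, since a single node of the form (1) can represent any function on the vertices of a cube.

To state the resulting equivalence, let $T(f,\epsilon)$ be the least number of terms of a network (1) within $\epsilon$ of $f$ on $B$. Let $V(f,\epsilon)$ and $C(f,\epsilon)$ be the infima of the variation and of the spectral norm among functions within $\epsilon$ of $f$ on $B$. Combining [1] with (3) gives the following.

**Corollary.** If $f$ has Lipschitz constant at most one on $B$, $f(0)=0$, and $0<\epsilon\le1/2$, then

$$T(f,2\epsilon)\le 1+\frac{c\,d^2V(f,\epsilon)^2}{\epsilon^2},\qquad V(f,\epsilon)\le 2C(f,\epsilon)+\epsilon,$$

$$C(f,2\epsilon)\le\exp\Big(\frac{c}{\epsilon^{2}}\log^{12}\frac{T(f,\epsilon)}{\epsilon}\Big). \tag{4}$$

In particular, consider a sequence of such functions $f_d$ on bodies in $R^d$. If one of $T(f_d,\epsilon)$, $V(f_d,\epsilon)$, $C(f_d,\epsilon)$ is at most $\exp((\log d)^{O(1)})$ for every fixed $\epsilon$, then so are the other two.

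Since $f^*$ is a function of at most $T$ linear forms, [1] may be applied to it in dimension at most $T$. Hence in either part of Theorem 1, $f^*$ may be replaced by a constant plus a network with any prescribed sigmoid. After a change of $c$, the number of nodes and the sum of the absolute outer weights both obey the bound stated for $C_{f^*,B}$.

Theorem 1 is deduced from a statement in which networks do not appear. The *derivative dimension* of a polynomial is the dimension of the linear span of its partial derivatives of all orders, including order zero. A sum of $T$ ridge polynomials of degree at most $K$ has derivative dimension at most $T(K+1)$, regardless of its coefficients.

**Theorem 2 (Polynomials with few derivatives).** Let $F$ be a real polynomial with derivative dimension at most $M$ and $\|F\|_B\le1$. For $0<\epsilon,\delta\le1/2$ there is a real function $H(x)=\int e^{i\omega\cdot x}\mu(d\omega)$ with

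$$\|F-H\|_{(1-\delta)B}\le\epsilon,\qquad \int(1+|\omega|_B)\,|\mu|(d\omega)\le\exp\Big(\frac{c}{\delta^2}\log^{12}\frac{M}{\epsilon\delta}\Big). \tag{5}$$

The proof is an induction on the numerical rank of the kernel $F(x+y)$. Filtering along a direction $v$ separates $F$ into frequency bands, and two distant bands cannot each carry more than half of the rank. So apart from pieces of half the rank, $F$ has a single approximate frequency in each direction, and these frequencies fit together into one vector $\omega$. We remove the factor $e^{i\omega\cdot x}$ and apply Taylor's formula with a small order $\ell$. The remainder appears to involve $d^\ell$ derivatives, but at most $M$ of them are independent, and this makes the remainder contract.

The next bound shows that the loss in Theorem 2 cannot be polynomial.

**Theorem 3 (Lower bound).** Let $k\ge2$, let $B$ be the set of $k\times k$ matrices whose rows have $\ell_1$ norm at most one, and let $F=\det$. Then $\|F\|_B\le1$, the Lipschitz constant of $F$ is at most $k$, and its derivative dimension is at most $4^k$. Every Fourier integral $H$ with $\|F-H\|_{B/2}\le2^{-k-1}$ satisfies

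$$C_{H,B}\ge\Big(\frac{\sqrt k}{2e}\Big)^k. \tag{6}$$

Thus, already for $\delta=1/2$, the bound in (5) must be at least $(M/\epsilon)^{c\log\log(M/\epsilon)}$ along a sequence of values of $M$ and $\epsilon$.

## PROOF OF THE LOCAL BOUND

We first prove a form of Theorem 2 on a small multiple of $B$. In this section $B\subset R^n$, and functions may be complex valued.

Let $\|H\|_*$ be the infimum of $\int(1+|\omega|_B)|\mu|(d\omega)$ over measures whose Fourier integral equals $H$ on $B$. This norm is submultiplicative. It does not increase when $H(x)$ is replaced by $H(tx)$ with $0\le t\le1$. There is an absolute constant $c_0$ such that every homogeneous polynomial $P$ of degree $m$ satisfies

$$\|P\|_*\le(c_0n)^m\|P\|_B. \tag{7}$$

To see this, take an Auerbach basis, that is, a basis of vectors in $B$ whose coordinate functions are bounded by one on $B$. By polarization, the symmetric multilinear form of $P$ is bounded on $B^m$ by $e^m\|P\|_B$. So $P$ is a sum of $n^m$ products of coordinates, with coefficients of at most this size. Each coordinate has $\|\cdot\|_*\le c$, because the identity function on $[-1,1]$ extends to a smooth function of compact support.

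If $G$ is a polynomial of degree less than $M$ and $v\in B$, then

$$\|\partial_vG\|_{rB}\le\frac{2M^2}{r}\|G\|_{rB}. \tag{8}$$

This follows by applying Markov's inequality on the two segments from $x$ to $\pm rv$ and subtracting.

**Lemma 1.** There are absolute constants $0<c_1<1$ and $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and $\ell$ be integers, let $M=2^\lambda$, and suppose $\lambda^2\le\ell\le M$ and $n<M$. Put $s=c_1\lambda^{-5}$. If $F$ has derivative dimension at most $M$ and $\|F\|_B\le1$, then there is an $H$ with

$$\|F-H\|_{sB}\le2^{-\ell\lambda^2},\qquad\|H\|_*\le2^{480\,\ell\lambda^3}. \tag{9}$$

The proof occupies the rest of this section. Set

$$N=80\lambda^2,\quad \Delta=\frac1{4N},\quad p=2\ell N,\quad h=\frac{\Delta}{8p},\quad W=\frac9h,$$

$$K=81p^2,\quad \Gamma=M^{5\ell},\quad \eta=2^{-\ell N},\quad s=\frac{\ell}{40e\lambda W}.$$

Since $W=576\,\ell N^2$, the number $s$ has the stated form. For large $\lambda_0$ we have $s\le1/4$ and

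$$10\lambda W\le M^2,\qquad c_0n/s\le M^2,\qquad MK^3\le2^\ell,\qquad 30M^2p\,3^{-p}\le\eta2^{-N}. \tag{10}$$

**Filters.** Let $\mathcal P$ be the space of polynomials of degree less than $M$. Let $\mathcal V$ be the complex span of the derivatives of $F$. Then $\mathcal V\subset\mathcal P$, since $F$ has a derivative of each degree up to its own.

A *filter* is a constant coefficient differential operator acting on $\mathcal P$. Filters commute and preserve $\mathcal V$. By Taylor's formula they include translations, and hence averages of translations. The *gain* $\langle A\rangle_r$ is the least number such that

$$|AG(0)|\le\langle A\rangle_r\|G\|_{rB}\qquad\text{for all }G\in\mathcal P.$$

It is nonincreasing in $r$, and

$$\|AG\|_{tB}\le\langle A\rangle_r\|G\|_{(t+r)B},\qquad\langle AA'\rangle_{r+r'}\le\langle A\rangle_r\langle A'\rangle_{r'}.$$

We use two kernels supported in $[-p,p]$. Let $\psi$ be the $p$-fold convolution of the uniform density on $[-1,1]$, and let

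$$\chi(t)=\frac{\sin6t}{\pi t}\,\frac{\psi(t)}{\psi(0)}.$$

Since $p$ is even, $\hat\psi(\omega)=(\sin\omega/\omega)^p$ is nonnegative. So $\psi$ is largest at $0$, and $1/(2p)\le\psi(0)\le1/2$. Let $Z,Z'$ be independent with density $\hat\psi/(2\pi\psi(0))$. Then $\hat\chi(\omega)=\Pr\{|\omega-Z|\le6\}$. For $0\le m\le p-2$, the bound $\hat\psi(\omega)\le|\omega|^{-p}$ gives

$$E[\,|Z|^m;|Z|>3\,]\le2p\,3^{m-p}.$$

It follows that

$$\int|\omega|^m\hat\chi\le12\,E(6+|Z|)^m\le24\cdot9^m,$$

$$\frac1{2\pi}\int\hat\psi\,(1-\hat\chi)=\psi(0)\Pr\{|Z-Z'|>6\}\le2p\,3^{-p}.$$

By Fourier inversion, and multiplication by the lengths of the supports,

$$\int|\chi^{(m)}|\le8p\,9^m\quad(m\le p-2),\qquad\int|\psi-\psi*\chi|\le8p^23^{-p}. \tag{11}$$

For a kernel $u$, a vector $v\in B$ and a real number $\xi$, define the filter

$$u_{v,\xi}\,G(x)=\int G(x+htv)\,e^{-ih\xi t}\,u(t)\,dt.$$

Convolution of kernels corresponds to multiplication of filters. Integration by parts gives $(\partial_v-i\xi)u_{v,\xi}=-h^{-1}(u')_{v,\xi}$. Put

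$$X_{v,\xi}=\psi_{v,\xi},\qquad Y_{v,\xi}=\frac{1-\chi_{v,\xi}}{9p},\qquad P_{v,\xi}=1-KY_{v,\xi}^2=\chi_{v,\xi}(2-\chi_{v,\xi}).$$

Thus $X$ passes a narrow band around $\xi$, while $Y$ stops a wider band and $P$ passes that wider band. Since $hp=\Delta/8$, the bounds (10) and (11) give

$$\langle X\rangle_{\Delta/8}\le1,\qquad\langle Y\rangle_{\Delta/8}\le1,\qquad\langle XY\rangle_{\Delta/4}\le\frac{\eta2^{-N}}{2M}, \tag{12}$$

$$\langle(\partial_v-i\xi)^mP_{v,\xi}\rangle_{\Delta/4}\le KW^m\qquad(0\le m\le\ell). \tag{13}$$

**Numerical rank.** For $G\in\mathcal V$ and $\sigma>0$, let $\rho(G;r,\sigma)$ be the largest $m\ge0$ for which there are filters $U_1,\dots,U_m$ and $U'_1,\dots,U'_m$, each with $\langle\cdot\rangle_r\le1$, such that the matrix $[U_aU'_bG(0)]$ is $\sigma$ times the identity. The polynomials $U'_bG$ are then independent members of $\mathcal V$, so $\rho\le M$. Absorbing a filter and a scalar into the $U_a$ shows that

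$$\rho(AG;r,\sigma)\le\rho(G;r+r',\sigma')\qquad\text{if }\langle A\rangle_{r'}\le1\text{ and }\sigma'\le\sigma. \tag{14}$$

For $0\le k\le N$ and $j\ge0$, put $r_k=1/4+k\Delta$ and $\sigma_k=\eta2^{-k}$, and define

$$\mathcal G(k,j)=\{G\in\mathcal V:\ \|G\|_{2r_kB}\le1,\ \ \rho(G;r_k,\sigma_k)<2^j\}.$$

The distance from the functions of small Fourier mass is measured by the seminorms

$$q_k(G)=\inf_H\big\{\|G-H\|_{sB}+\eta\,\Gamma^{-k}\|H\|_*\big\}.$$

These are nonincreasing in $k$ and are at most $\|G\|_{sB}$. Let $\theta(k,j)$ be the supremum of $q_k$ on $\mathcal G(k,j)$.

Clearly $\theta(0,j)\le1$. Also $\theta(k,0)\le\eta$. Indeed, if $|G(x)|\ge\sigma_k$ at some $x\in sB$, then a multiple of the translation by $x$ shows that $\rho(G;r_k,\sigma_k)\ge1$. We shall prove that for $k,j\ge1$,

$$\theta(k,j)\le2^{-\ell}\,\theta(k-1,j)+\Gamma\,\theta(k-1,j-1)+\eta. \tag{15}$$

This is enough for the lemma. By induction on $k$ it gives

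$$\theta(k,j)\le\Gamma^{2j}2^{-(\ell-1)k},$$

the three terms in (15) contributing at most one half, one quarter and one quarter of this bound. Now $F\in\mathcal G(N,\lambda+1)$ and $\Gamma^{2\lambda+2}\le2^{\ell N/4}$, so $q_N(F)\le2^{-\ell N/2}<2^{-\ell\lambda^2}$. Since $\Gamma^N/\eta\le2^{480\,\ell\lambda^3}$, we obtain (9).

**Halving the rank.** Fix $G\in\mathcal G(k,j)$ with $k,j\ge1$. Write $\theta=\theta(k-1,j)$ and $\theta'=\theta(k-1,j-1)$. By (14), a filter with $\langle A\rangle_\Delta\le1$ takes $G$ into $\mathcal G(k-1,j)$. Hence every filter $A$ satisfies

$$q_{k-1}(AG)\le\langle A\rangle_\Delta\,\theta. \tag{16}$$

Call $G'\in\mathcal V$ *reduced* if every filter $A$ satisfies

$$q_{k-1}(AG')\le\langle A\rangle_{\Delta/2}\,\theta'. \tag{17}$$

We claim that for each $v$ and $\xi$, at least one of $X_{v,\xi}^2G$ and $Y_{v,\xi}^2G$ is reduced.

Put $r=r_k-\Delta/2$. Take filters attaining $\rho(X^2G;r,\sigma_{k-1})$ and multiply each of them, primed and unprimed, by $X$. Do likewise with $Y$. All the resulting filters have gain at most one at radius $r_k$.

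Applied together to $G$, they give a matrix $\sigma_{k-1}(I+E)$ with two diagonal blocks, on which $E$ vanishes. The remaining entries of this matrix have the form $UU'XYG(0)$. Since $2r+\Delta=2r_k$, the bound (12) shows that the entries of $E$ are at most $1/(2M)$ in absolute value. Each block has size at most $M$, so the absolute row sums of $E$ are at most $1/2$, and those of $\frac12(I+E)^{-1}$ are at most one.

Recombining the unprimed filters by the matrix $\frac12(I+E)^{-1}$ keeps their gains at most one and produces the matrix $\sigma_kI$. Therefore

$$\rho(X^2G;r,\sigma_{k-1})+\rho(Y^2G;r,\sigma_{k-1})\le\rho(G;r_k,\sigma_k)<2^j.$$

One of the two terms is less than $2^{j-1}$. Let $G'$ be the corresponding polynomial, and let $\langle A\rangle_{\Delta/2}\le1$. Then $\|AG'\|_{2r_{k-1}B}\le1$, and (14) shows that $AG'\in\mathcal G(k-1,j-1)$. This proves the claim.

The proof of (15) now divides into three cases.

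**Case 1: every band in some direction is reduced.** Suppose that for some $v\in B$, the polynomial $X_{v,\xi}^2G$ is reduced for all $|\xi|\le15M^2$. Fourier inversion in the variable $t$ gives

$$G=\frac{h}{2\pi(\psi*\psi)(0)}\int X_{v,\xi}^2G\,d\xi.$$

The constant in front is at most one, since $(\psi*\psi)(0)\ge1/(4p)$.

To bound the tail of the integral, write $i\xi=\partial_v-(\partial_v-i\xi)$ and raise this to the power $p$. Use (8) on $B/2$, and the bound $\int|(\psi*\psi)^{(m)}|\le1$ for $m\le p$. The result is

$$|\xi|^p\,\|X_{v,\xi}^2G\|_{sB}\le(4M^2+h^{-1})^p\le(5M^2)^p.$$

Consequently $q_k(G)\le30M^2\theta'+30M^23^{-p}\le\Gamma\theta'+\eta$, as required.

If Case 1 does not hold, then for each $v\in B$ we may choose $\xi(v)$, with $|\xi(v)|\le15M^2$, such that $Y^2_{v,\xi(v)}G$ is reduced. Write $P_v=P_{v,\xi(v)}$ and $D_v=\partial_v-i\xi(v)$. By (17), every filter $A$ satisfies

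$$q_{k-1}\big(A(1-P_v)G\big)\le K\langle A\rangle_{\Delta/2}\,\theta'. \tag{18}$$

**Case 2: the chosen frequencies are inconsistent.** Suppose there are $v,w\in B$ and real $\alpha,\beta$ with $|\alpha|+|\beta|\le1$ such that $u=\alpha v+\beta w$ satisfies

$$|\xi(u)-\alpha\xi(v)-\beta\xi(w)|>8W.$$

Then the filter $D_u-\alpha D_v-\beta D_w$ is a scalar of modulus greater than $8W$. Multiply $P_uP_vP_w$ by its $\ell$th power, expand, and use (13). This gives

$$\langle P_uP_vP_w\rangle_\Delta\le K^3\frac{(2W)^\ell}{(8W)^\ell}\le2^{-\ell}.$$

Apply to $G$ the identity

$$1=P_uP_vP_w+(1-P_u)+P_u(1-P_v)+P_uP_v(1-P_w).$$

By (16) and (18), $q_k(G)\le2^{-\ell}\theta+3K^3\theta'$, which is within the bound (15).

**Case 3: the chosen frequencies are consistent.** Suppose there is no such triple. Splitting a sum into halves shows, by induction on $m\ge1$, that

$$\Big|\xi\Big(\sum t_av_a\Big)-\sum t_a\xi(v_a)\Big|\le8Wm$$

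for sums of at most $2^m$ terms with $v_a\in B$ and $\sum|t_a|\le1$. Taking $\alpha=\beta=0$ gives $|\xi(0)|\le8W$. It follows that there is an $\omega\in R^n$ with

$$|\xi(v)-\omega\cdot v|\le8W(\lambda+1)\qquad\text{for all }v\in B. \tag{19}$$

Otherwise, by compactness and Helly's theorem, some $n+1\le2^\lambda$ of these conditions would be inconsistent. Linear programming duality would then provide $t_a$ with $\sum|t_a|=1$, $\sum t_av_a=0$ and $\sum t_a\xi(v_a)>8W(\lambda+1)$, contrary to the preceding bounds.

By (10) and (19), $|\omega|_B\le16M^2$. Put $E_v=\partial_v-i\,\omega\cdot v$, which is linear in $v$. From (13) and (19), and from (8), respectively,

$$\langle E_v^\ell P_v\rangle_{\Delta/4}\le K(10\lambda W)^\ell,\qquad\langle E_v^m\rangle_{\Delta/2}\le M^{3m}\qquad(v\in B).$$

So (16) and (18) give

$$q_{k-1}(E_v^\ell G)\le K(10\lambda W)^\ell\,\theta+KM^{3\ell}\,\theta'\qquad(v\in B). \tag{20}$$

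Taylor's formula for $t\mapsto e^{-it\omega\cdot x}G(tx)$ reads

$$G(x)=e^{i\omega\cdot x}\sum_{m<\ell}\frac{(E_x^mG)(0)}{m!}+\int_0^1\frac{(1-t)^{\ell-1}}{(\ell-1)!}\,e^{i(1-t)\omega\cdot x}\,(E_x^\ell G)(tx)\,dt. \tag{21}$$

Here $(E_x^mG)(0)$ is a homogeneous polynomial of degree $m$ in $x$, bounded by $M^{3m}$ on $B$. By (7), the first term of (21) has $\|\cdot\|_*\le(1+16M^2)\,e\,M^{5(\ell-1)}\le\Gamma$. It therefore has $q_k\le\eta$.

For the remainder, note that all the polynomials $E_v^\ell G$ with $v\in B$ lie in $\mathcal V$. Among them choose a basis $\{E_{v_a}^\ell G\}$ of their span whose determinant, relative to any fixed basis, has the largest modulus. It has at most $M$ members. By Cramer's rule,

$$E_x^\ell G=\sum_a\alpha_a(x)\,E_{v_a}^\ell G,\qquad\|\alpha_a\|_B\le1.$$

Each $\alpha_a(x)$ is a linear functional of $E_x^\ell G$, and so is a homogeneous polynomial of degree $\ell$ in $x$. The remainder in (21) equals $\sum_aS_a(E_{v_a}^\ell G)$, where

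$$S_aH(x)=\alpha_a(x)\int_0^1\frac{(1-t)^{\ell-1}}{(\ell-1)!}\,e^{i(1-t)\omega\cdot x}H(tx)\,dt.$$

By homogeneity, and by (7) and (10),

$$\|S_aH\|_{sB}\le\frac{s^\ell}{\ell!}\|H\|_{sB},\qquad\|S_aH\|_*\le\frac{(c_0n)^\ell(1+16M^2)}{\ell!}\|H\|_*\le\Gamma\,\frac{s^\ell}{\ell!}\|H\|_*.$$

Hence $q_k(S_aH)\le(s^\ell/\ell!)\,q_{k-1}(H)$. The choice of $s$ makes $(10\lambda Ws)^\ell/\ell!\le4^{-\ell}$. So (20) yields

$$q_k(G)\le\eta+MK4^{-\ell}\theta+KM^{3\ell+1}\theta'\le\eta+2^{-\ell}\theta+\Gamma\theta'.$$

This establishes (15) in the last case and completes the proof of Lemma 1.

## PROOFS OF THE THEOREMS

**Proof of Theorem 2.** We may assume that $F$ is not constant. The vectors $v$ with $\partial_vF=0$ form a subspace of codimension $n<M$. Pass to the quotient by this subspace and replace $B$ by its image. A linear form on the quotient has the same dual norm as its pullback, so nothing is lost.

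Enlarge $M$ to the least power $2^\lambda$ that exceeds $M$, $1/\epsilon$, $\delta^{-2}$ and a sufficiently large absolute constant. With $s$ as in Lemma 1, put

$$m=\lceil1/(s\delta)\rceil,\qquad\ell=\lceil6m/\lambda\rceil,\qquad\sigma=M^{-2m},\qquad\Lambda=2^{480\,\ell\lambda^3}.$$

Then $\lambda^2\le\ell\le M$. On $B'=(1-\delta)B$ consider the kernel

$$J(u,y)=F(y+u/m),\qquad u,y\in B',$$

which has rank at most $M$. For $y\in B'$, apply Lemma 1 to $z\mapsto F(y+\delta z)$ and substitute $z=u/(m\delta)$. This shows that $J(\cdot,y)$ is within $M^{-6m}$ on $B'$ of a function with $\|\cdot\|_*\le\Lambda$.

Choose $k\ge0$ and points $u_1,\dots,u_k,y_1,\dots,y_k$ in $B'$ to maximize $\sigma^{-k}|\det[J(u_a,y_b)]|$, the empty determinant being one. Then $k\le M$. Define $\alpha_a(u)$ by the equations $J(u,y_b)=\sum_a\alpha_a(u)J(u_a,y_b)$ for $b\le k$. Comparison with the determinants of orders $k$, $k+1$ and $k-1$ gives, in turn,

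$$|\alpha_a(u)|\le1,\qquad\Big|J(u,y)-\sum_a\alpha_a(u)J(u_a,y)\Big|\le\sigma\qquad(u,y\in B'), \tag{22}$$

and the bound $1/\sigma$ on the entries of the inverse of $[J(u_a,y_b)]$. By this last bound, $\alpha_a$ is within $M^{1-4m}$ on $B'$ of a function $\tilde\alpha_a$ with $\|\tilde\alpha_a\|_*\le M^{2m+1}\Lambda$.

For $x\in B'$, write $x=x/m+\dots+x/m$ and apply (22) to one summand at a time. At each stage the sum of the other $m-1$ summands lies in $B'$. We obtain

$$\Big|F(x)-\sum_{a_1,\dots,a_m}F\Big(\frac{u_{a_1}+\dots+u_{a_m}}m\Big)\alpha_{a_1}(x)\cdots\alpha_{a_m}(x)\Big|\le\sigma\sum_{b<m}M^b\le M^{-m}.$$

Let $H$ be the real part of this sum with $\tilde\alpha_a$ in place of $\alpha_a$. The replacement changes the sum by at most $M^m2^mM^{1-4m}\le M^{-m}$. Thus $\|F-H\|_{B'}\le2M^{-m}\le\epsilon$. By submultiplicativity,

$$\log\|H\|_*\le m\log(M^{2m+2}\Lambda)\le c\,m^2\lambda^2\le c\,\delta^{-2}\lambda^{12}.$$

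This proves Theorem 2.

To deduce Theorem 1, a network must be replaced by a sum of ridge polynomials. Estimating the error node by node would give a degree that depends on the size of the $g_j$. The next lemma avoids this by approximating nearly parallel nodes together, so that their errors cancel as the nodes themselves do.

**Lemma 2.** Let $g$ be a $T$ term network on $R^n$, with $n\le T$ and $\|g\|_B\le1$, and let $0<\tau\le1/4$. There are a probability density $\nu$ supported in $\tau B$ and a sum $F$ of $T$ real ridge polynomials of degree at most $10^4T^7\tau^{-3}$ such that

$$\|F-\nu*g\|_{(1-2\tau)B}\le\tau.$$

**Proof.** Put $p=8T^2$, $R=16T^3/\tau$ and $\kappa=\tau/(2T)$.

For $v\in B$ and $0<t<1$, the sets $B/2$ and $B/2+tv$ both contain a common translate of $(1-t)B/2$. Their uniform densities therefore differ by at most $2nt$ in $L_1$. Convolving the uniform density on $B/2$ with a smooth density on $B/2$ gives a smooth density $\nu_0$ on $B$ with $\int|\partial_v\nu_0|\le2n$ for all $v\in B$.

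Let $\nu$ be the density of $\tau/p$ times the sum of $p$ independent samples from $\nu_0$. Then $\tilde g=\nu*g$ is a network with the same directions and with smooth profiles $\tilde g_j$. Placing one derivative on each factor of $\nu$ gives

$$\|\partial_{v_1}\cdots\partial_{v_p}\tilde g\|_{(1-\tau)B}\le R^p\qquad(v_1,\dots,v_p\in B). \tag{23}$$

Normalize so that $|w_j|_B=1$; a constant node may be given any direction. Join $j$ and $l$ when $\min_\pm|w_j\pm w_l|_B<2\kappa$, and call the connected components clusters. If $j$ and $l$ lie in different clusters, then $w_j$ is at distance at least $\kappa$ from the line through $w_l$.

Fix a cluster $I$. After changes of sign, all its directions are within $2T\kappa=\tau$ of one of them. So there is a $u\in(1-\tau)B$ with $(1-\tau)^2\le w_j\cdot u\le1$ for all $j\in I$. Rescale these $w_j$, and their profiles accordingly, so that $w_j\cdot u=1$. Fix $x\in(1-2\tau)B$. The numbers $t_j=w_j\cdot x$, for $j\in I$, lie in $[-1,1]$.

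For $j\in I$ and $l\notin I$, duality provides a vector $z_{jl}$ with $w_j\cdot z_{jl}=1$, $w_l\cdot z_{jl}=0$ and $\|z_{jl}\|_B\le1/\kappa$. With $q=T-|I|$, define

$$\Pi(w)=(w\cdot u)^{q|I|}-\prod_{j\in I}\Big((w\cdot u)^q-\prod_{l\notin I}w\cdot z_{jl}\Big).$$

This homogeneous polynomial equals one at the $w_j$ in the cluster and zero at the others. It is a signed sum of at most $2^T$ products, each of $q|I|\le T^2$ linear forms. For $0\le b<T$ and $|t|\le1$,

$$\sum_{j\in I}t_j^b\,\tilde g_j^{(p)}(t)=\big(\Pi(\partial)\,\partial_x^b\,\partial_u^{\,p-b-q|I|}\,\tilde g\big)(tu).$$

By (23), this has absolute value at most $A=2^T\kappa^{-T^2}R^p$.

Let $Q_k$ be the Chebyshev polynomials, and let $c_k(\varphi)=\frac2\pi\int_0^\pi\varphi(\cos\vartheta)\cos k\vartheta\,d\vartheta$ be the Chebyshev coefficients of a smooth function $\varphi$. Iterating the identity $2k\,c_k(\varphi)=c_{k-1}(\varphi')-c_{k+1}(\varphi')$ gives

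$$|c_k(\varphi)|\le2(2/k)^p\,\|\varphi^{(p)}\|_{[-1,1]}\qquad(k\ge2p).$$

With $\varphi=\sum_{j\in I}t_j^b\,\tilde g_j$, this becomes

$$\Big|\sum_{j\in I}t_j^b\,c_k(\tilde g_j)\Big|\le2A(2/k)^p\qquad(b<T,\ k\ge2p). \tag{24}$$

Interpolate $Q_k$ at the points $t_j$ by Newton's formula. The divided differences of order $a$ are at most $k^{2a}/a!$, however close the points may be. So the interpolant has degree less than $T$, and its absolute coefficients sum to at most $\sum_{a<T}(2k^2)^a/a!\le8k^{2T}$. By (24), and since $2T+2\le p/2$,

$$\Big|\sum_{j\in I}c_k(\tilde g_j)\,Q_k(t_j)\Big|\le16A(2/k)^pk^{2T}\le16\cdot2^T\kappa^{-T^2}\Big(\frac{4R^2}k\Big)^{p/2}k^{-2}.$$

Truncate the Chebyshev series of each $\tilde g_j$ at degree $\lceil16R^2/\kappa\rceil$, which lies between $2p$ and $10^4T^7\tau^{-3}$. The error at $x$ contributed by the cluster is at most $16\cdot2^T\kappa^{-T^2}(\kappa/4)^{4T^2}\le\kappa$. The truncations do not depend on $x$, and there are at most $T$ clusters. This proves Lemma 2.

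**Proof of Theorem 1.** The case of constant $g$ is trivial. Otherwise let $x\mapsto\bar x$ be the quotient map by the common kernel of the $w_j$, and let $\bar B$ be the image of $B$. The quotient has dimension $n\le T$, and $g$ is a network on it with $\|g\|_{\bar B}\le2$.

Apply Lemma 2 to $g/2$ with $\tau=\min\{\delta/4,\gamma/(6L)\}$, and let $F$ be twice the resulting polynomial. Every point of $\tau\bar B$ is the image of a point of $\tau B$. So for $x\in(1-\delta/2)B$,

$$|F(\bar x)-f(x)|\le2\tau+\epsilon+L\tau\le\epsilon+\gamma/2.$$

In particular, $|F|\le3$ on $(1-\delta/2)\bar B$. The derivative dimension of $F$ is at most $c\,T^8\tau^{-3}$.

Apply Theorem 2 to $F/3$ on the body $(1-\delta/2)\bar B$, with accuracy $\gamma/6$ and margin $\delta/2$, and put $f^*(x)=3H(\bar x)$. We have $(1-\delta/2)^2\ge1-\delta$, and the dual norms of $\bar B$ and $(1-\delta/2)\bar B$ differ by a factor of at most two. This gives (2).

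For (3), use (2) with $\gamma/2$ in place of $\gamma$ and with $\delta=\gamma/(2L)$, and replace $f^*(x)$ by $f^*((1-\delta)x)$. This does not increase the spectral norm, and it adds at most $L\delta=\gamma/2$ to the error. The proof of Theorem 1 is complete.

**Proof of Theorem 3.** The bounds on $\|F\|_B$ and on the Lipschitz constant follow from Hadamard's inequality and linearity in each row. The derivatives of $F$ are spanned by the minors, of which there are $\binom{2k}k\le4^k$.

Let $P_\pi$ be the matrix of the permutation $\pi$, and consider the functional

$$\mathcal L(H)=\frac1{k!}\sum_\pi\operatorname{sgn}(\pi)\,H(P_\pi/2).$$

We have $\mathcal L(F)=2^{-k}$, so $|\mathcal L(H)|\ge2^{-k-1}$. On the other hand,

$$\mathcal L(e^{i\omega\cdot x})=\frac1{k!}\det\big[e^{i\omega_{ab}/2}\big].$$

Subtract the second row of this matrix from the first. The new entries are at most $|\omega_{1b}-\omega_{2b}|/2\le|\omega|_B/2$ in modulus. By Hadamard's inequality, the determinant is at most $k^{k/2}|\omega|_B/2$ in modulus. Hence $C_{H,B}\ge2^{-k}k!\,k^{-k/2}$, which gives (6).

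Two questions are left open. The first is whether (2) holds with a bound polynomial in $TL/\gamma$ when $\delta$ is fixed. By Theorem 3, such a bound would imply that the $k\times k$ determinant is not a linear combination of fewer than $k^{ck}$ powers of real linear forms, for large $k$. The lower bounds known to me for that problem are only exponential in $k$; see [15]. The second is whether the exponential dependence on $L/\gamma$ in (3), which arises only near the boundary of $B$, can be made quasi-polynomial as it is in the interior.

At any fixed accuracy, then, and up to quasi-polynomial changes, the Lipschitz functions on a symmetric convex body that small networks with one hidden layer approximate uniformly are the ones that lie close to a function of small variation with respect to half-spaces.

## REFERENCES

[1] Barron, A. R. (1992). Neural net approximation. *Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems*, 69-72.

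[2] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, **39**, 930-945.

[3] Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory*, **85**, 98-109.

[4] Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, **24**, 481-537.

[5] E, W., Ma, C., and Wu, L. (2022). The Barron space and the flow-induced function spaces for neural network models. *Constructive Approximation*, **55**, 369-406.

[6] Parkinson, S., Ongie, G., Willett, R., Shamir, O., and Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

[7] Daniely, A. (2017). Depth separation for neural networks. *Proceedings of the Conference on Learning Theory*.

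[8] Safran, I., Eldan, R., and Shamir, O. (2019). Depth separations in neural networks: what is actually being separated? arXiv:1904.06984.

[9] Vardi, G. and Shamir, O. (2020). Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.

[10] Nisan, N. and Wigderson, A. (1997). Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, **6**, 217-234.

[11] Nisan, N. and Wigderson, A. (1995). On rank vs. communication complexity. *Combinatorica*, **15**, 557-565.

[12] Chen, S., Dou, Z., Goel, S., Klivans, A., and Meka, R. (2023). Learning narrow one-hidden-layer ReLU networks. *Proceedings of the Conference on Learning Theory*.

[13] Cholewa, P. W. (1984). Remarks on the stability of functional equations. *Aequationes Mathematicae*, **27**, 76-86.

[14] Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, **280**, 47-51.

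[15] Landsberg, J. M. and Teitler, Z. (2010). On the ranks and border ranks of symmetric tensors. *Foundations of Computational Mathematics*, **10**, 339-366.
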